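\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\E}{\mathcal{E}}
\DeclareMathOperator{\dist}{dist}

\title{A Short Stability Proof for Tensegrity Control\\ of Vehicle Formations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nabet and Leonard steer a planar group of vehicles to a non-collinear target shape with the forces of a virtual tensegrity structure. We give a short, self-contained proof of their stability theorem: when the edges of the target point in at least three directions, the shape is an isolated, locally exponentially stable equilibrium for every positive damping coefficient. The condition on directions is automatic for the smooth version of their control law. It can fail when unstressed edges are deleted, and then the conclusion fails too, so the proof covers every case in which the theorem is true. The argument writes the spring energy exactly as a sum of squares and minimizes a classical Lyapunov function over rigid motions. No Hessian or Jacobian is computed, and no reduction by symmetry is made. The same function bounds the tracking error during slow changes of shape along a $C^1$ path of such targets with a fixed edge set.
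\end{abstract}

\section{Introduction}

A team of vehicles that serves as a sensor array must hold a prescribed shape, although its position and heading may be left free. Nabet and Leonard \cite{NL} obtain a distributed controller for this task by treating the vehicles as the nodes of a tensegrity structure. They assign a stress matrix to the desired shape, convert its entries into virtual springs, and add damping. Their main result \cite[Theorems 3.3 and 3.4]{NL} is that the shape is an isolated and locally exponentially stable equilibrium set. They then invoke a theorem of Lawrence and Rugh \cite{LR} to handle slow changes of shape. The purpose of this paper is to prove these results by more elementary means.

Existing arguments have a static part and a dynamic part. In the static part one computes the Hessian of the energy, splits it into stress and stiffness terms as in Connelly and Whiteley \cite{CW}, and determines its kernel. The dynamic part must cope with the fact that the equilibria form a curved manifold, along which the formation can drift. In \cite{NL} the Jacobian is examined through two changes of basis, with large damping. For related damped systems, Sun et al.\ \cite{SADA} use the center manifold theorem, and Kassing and Weissmann \cite{KW} use a chart of the normal bundle. Suttner and Sun \cite{SS} treat unstressed, infinitesimally rigid formations by combining a two-sided gradient inequality with Chetaev's small perturbation of the energy. Aujol et al.\ \cite{ADLR} work from quadratic growth, for convex potentials. Closest to our dynamic argument is that of Gupta and Wojtowytsch \cite{GW}. They anchor a Lyapunov function at the minimizer nearest to the current position, which requires a differentiable nearest-point projection and a lemma that controls its motion.

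We shorten both parts. In the static part, a one-line identity for a single spring shows that the energy itself is a sum of squares. This takes the place of the Hessian. In the dynamic part, we anchor the Lyapunov function at whichever target placement makes its value smallest. The motion of the anchor then drops out of the derivative, and the anchor need not be unique or even continuous. Beyond basic calculus and linear algebra, the proofs rely on no outside result.

Several ingredients are borrowed. The identity is a finite counterpart of the splitting in \cite{CW}. The growth estimate that we draw from it is a quantitative form of Connelly's super stability argument \cite{C}: the stress forces a deformation to be affine, and the edge lengths then force it to be rigid. Our three-direction condition is the planar case of his condition on conics at infinity; see \cite{CGT}. Combining the energy with a term anchored at a fixed minimizer is standard for damped gradient systems \cite{A,SBC}, and we differentiate the minimum by the usual envelope argument.

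One point in the statement of \cite{NL} needs care. A pair of nodes with zero stress is regarded there as unconnected when edges are counted, but it must keep a spring if the control law is to be smooth in the stresses, as is also asserted. We treat both readings together. Under the second, the theorem holds for every non-collinear shape with distinct nodes. Under the first, it holds exactly when the edges have three directions, and there are shapes for which they do not.

Section~\ref{sec:model} describes the model and the condition on edges. Section~\ref{sec:stab} proves isolation and exponential stability, and Section~\ref{sec:change} extends the proof to changes of shape. Section~\ref{sec:final} contains closing remarks.

\section{Tensegrity Model and Edge Directions}\label{sec:model}

\subsection{Shapes, stresses and dynamics}

A \emph{placement} $\bq\in\mathbb{R}^{2N}$ lists the positions $\vec q_i=(x_i,y_i)$ of $N\ge4$ nodes. Its coordinate vectors are $\bx,\by\in\mathbb{R}^N$, and $r_{ij}=\|\vec q_i-\vec q_j\|$. A superscript $e$ marks quantities evaluated at the target placement $\bq^e$. The target \emph{shape} $S=[\bq^e]$ is the closed set of placements obtained from $\bq^e$ by rotations and translations.

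A \emph{design} consists of the following data.
\begin{enumerate}
\item A target $\bq^e$ whose nodes are not all collinear.
\item A symmetric positive semi-definite \emph{stress matrix} $\Omega$ with $\ker\Omega=\mathrm{span}\{\mathbf{1},\bx^e,\by^e\}$. The \emph{stresses} are $\omega_{ij}=-\Omega_{ij}$ for $i\ne j$.
\item A set $\E$ of unordered pairs of nodes, the \emph{edges}, which includes every pair with $\omega_{ij}\neq0$ and has $r^e_{ij}>0$ for all $ij\in\E$.
\end{enumerate}
Every matrix $\Lambda D\Lambda^T$ constructed in \cite{NL} is a stress matrix in this sense. Following \cite{NL}, edge $ij$ carries a spring with stiffness and rest length
\begin{equation}\label{param}
k_{ij}=\frac{\pi\,\omega_{ij}}{\arctan\omega_{ij}},\qquad
l_{ij}=r^e_{ij}\Big(1-\frac1\pi\arctan\omega_{ij}\Big).
\end{equation}
The stiffness is denoted $\alpha_{ij}\omega_{ij}$ in \cite{NL}. At $\omega_{ij}=0$ we give it its limiting value $\pi$, so that it is a smooth function of $\omega_{ij}$. Since $|\arctan\omega_{ij}|<\pi/2$, we have $k_{ij}>2|\omega_{ij}|$. Apart from smoothness, we use only the two consequences
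\begin{equation}\label{two}
k_{ij}>\omega_{ij},\qquad k_{ij}(r^e_{ij}-l_{ij})=\omega_{ij}r^e_{ij}.
\end{equation}
The spring energy, normalized to vanish at the target, is
\begin{equation}\label{U}
U(\bq)=\frac12\sum_{ij\in\E}k_{ij}\big[(r_{ij}-l_{ij})^2-(r^e_{ij}-l_{ij})^2\big].
\end{equation}
It is invariant under rigid motions and smooth wherever no edge has length zero. With unit masses and damping coefficient $\nu>0$, the controlled vehicles obey
\begin{equation}\label{eom}
\dot\bq=\bp,\qquad \dot\bp=-\nu\bp-\nabla U(\bq).
\end{equation}
We write $[\bz^e]=S\times\{\mathbf{0}\}$, and denote the distance from the state $(\bq,\bp)$ to this set by
\[
\delta=\big(\dist(\bq,S)^2+\|\bp\|^2\big)^{1/2}.
\]

\subsection{The three-direction condition}

A design \emph{has three directions} if three of its edge vectors $\vec q^{\,e}_i-\vec q^{\,e}_j$, $ij\in\E$, are pairwise non-parallel.

The two readings of \cite{NL} are two choices of $\E$. In the \emph{smooth law}, (\ref{param}) is applied to all pairs. Any three non-collinear nodes then supply three directions. In the \emph{sparse law}, $\E$ contains only the pairs with $\omega_{ij}\ne0$.

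Even for the sparse law, the condition is automatic unless the target lies on two lines. This is the planar case of \cite[Corollary 1.12]{CGT}. It is not used below, but the reason is brief. If there are at most two directions, choose affine coordinates $(\xi,\eta)$ in which every edge of the target is parallel to an axis. On each edge,
\[
\xi_i\eta_i-\xi_j\eta_j=\xi_i(\eta_i-\eta_j)+\eta_i(\xi_i-\xi_j).
\]
Multiplying by $\omega_{ij}$ and summing over $j$ shows that $(\xi_i\eta_i)_i\in\ker\Omega$. Hence, after a shift of origin, $\xi_i\eta_i$ is the same for all $i$. An edge exists because $\Omega\neq0$, and its ends agree in exactly one coordinate, so the common value is zero.

\subsection{Example}

Place four nodes at $(-1,0)$, $(0,0)$, $(1,0)$ and $(0,1)$. The orthogonal complement of $\mathrm{span}\{\mathbf{1},\bx^e,\by^e\}$ is spanned by $\mathbf{w}=(1,-2,1,0)^T$, so every stress matrix is a positive multiple of $\mathbf{w}\mathbf{w}^T$. Under the sparse law the fourth vehicle has no edge and can rest anywhere. The shape is therefore neither isolated nor attracting. Such cases escape the argument in \cite[Appendix B]{NL}, which treats the six-dimensional kernel of $\mathrm{diag}(\Omega,\Omega)$ as three-dimensional. Under the smooth law the fourth vehicle has three springs, and Theorem~\ref{stable} below applies.

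\section{Stability Analysis}\label{sec:stab}

We begin with two facts about the energy and deduce first isolation and then exponential stability. Constants implied by $O(\cdot)$ depend only on the design and on $\nu$.

\begin{lem}\label{sos}
For every design and every placement $\bq$,
\begin{equation}\label{identity}
2U(\bq)=\bx^T\Omega\bx+\by^T\Omega\by+\sum_{ij\in\E}(k_{ij}-\omega_{ij})(r_{ij}-r^e_{ij})^2 .
\end{equation}
In particular, $U\ge0$.
\end{lem}
\textbf{Proof:} The computation is in Appendix~\ref{appA}.

\begin{lem}\label{growth}
If the design has three directions, then $\dist(\bq,S)^2=O(U(\bq))$ whenever $\dist(\bq,S)$ is sufficiently small.
\end{lem}
\textbf{Proof:} The estimate is derived from (\ref{identity}) in Appendix~\ref{appB}.

\medskip
By Lemma~\ref{sos}, each $\ba\in S$ is a global minimum of $U$. Thus $U(\ba)=0$ and $\nabla U(\ba)=0$, and $[\bz^e]$ consists of equilibria. For small $\|\bq-\ba\|$, Taylor's formula gives
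\begin{equation}\label{taylor}
U(\bq)=O(\|\bq-\ba\|^2),\qquad
\nabla U(\bq)\cdot(\bq-\ba)=2U(\bq)+O(\|\bq-\ba\|^3).
\end{equation}
Indeed, if $h(\theta)=U(\ba+\theta(\bq-\ba))$, then both $h'(1)$ and $2h(1)$ equal $h''(0)+O(\|\bq-\ba\|^3)$. By invariance, these estimates are uniform in $\ba\in S$.

\begin{thm}\label{isolated}
The equilibrium set $[\bz^e]$ of (\ref{eom}) is isolated if and only if the design has three directions.
\end{thm}
\textbf{Proof:} Suppose there are three directions. Let $\bq\notin S$ be close to $S$, and let $\ba\in S$ be nearest to it. By (\ref{taylor}) and Lemma~\ref{growth}, $\nabla U(\bq)\cdot(\bq-\ba)>0$, so $\bq$ is not a critical point.

Otherwise, every edge is parallel to one of two independent vectors. Let $A_\theta$ be the linear map that fixes the first vector and rotates the second by $\theta$. The placement $(A_\theta\vec q^{\,e}_i)_i$ has the target edge lengths, and its coordinate vectors lie in $\ker\Omega$. By (\ref{identity}) it minimizes $U$, so it gives an equilibrium. It tends to $\bq^e$ as $\theta\to0$. For small $\theta\ne0$ it is not in $S$, because $A_\theta$ is not orthogonal and the nodes affinely span the plane. $\quad\square$

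\medskip
A set with other equilibria arbitrarily close to it cannot attract a neighborhood. The hypothesis of the next theorem is therefore also necessary.

\begin{thm}\label{stable}
Suppose the design has three directions, as it always does under the smooth law, and let $\nu>0$. Then $[\bz^e]$ is locally exponentially stable: there are $\varepsilon,C,\lambda>0$ such that every solution of (\ref{eom}) with $\delta(0)<\varepsilon$ exists for all $t\ge0$ and satisfies
\[
\delta(t)\le Ce^{-\lambda t}\delta(0).
\]
Moreover, $\bq(t)$ converges exponentially to a single placement in $S$.
\end{thm}
\textbf{Proof:} For a fixed anchor $\ba\in S$, put
\[
W_\ba=2U(\bq)+\tfrac12\|\bp\|^2+\tfrac12\|\bp+\nu(\bq-\ba)\|^2 .
\]
Along (\ref{eom}), the vector $\bp+\nu(\bq-\ba)$ has derivative $-\nabla U$. The terms $\nabla U\cdot\bp$ in $\dot W_\ba$ therefore cancel, leaving
\begin{equation}\label{Wa}
\dot W_\ba=-\nu\big(\|\bp\|^2+\nabla U(\bq)\cdot(\bq-\ba)\big).
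\end{equation}
Our Lyapunov function is the locally Lipschitz function
\[
W=\min_{\ba\in S}W_\ba=2U(\bq)+\tfrac12\|\bp\|^2+\tfrac{\nu^2}{2}\dist(\bq+\bp/\nu,\,S)^2 .
\]
Since $U\geq0$, any minimizing anchor $\ba$ satisfies
\begin{equation}\label{lower}
\delta\le\|\bp\|+\|\bq-\ba\|=O(\sqrt W).
\end{equation}
Conversely, for small $\delta$ we have
\begin{equation}\label{upper}
W=O(\delta^2),\qquad \delta^2=O(\|\bp\|^2+2U).
\end{equation}
The first bound follows from (\ref{taylor}) on trying an anchor nearest to $\bq$, and the second is Lemma~\ref{growth}. Hence there is $\mu>0$ such that $\nu(\|\bp\|^2+2U)\ge2\mu W$ whenever $W$ is small.

Along a solution, $W$ is locally Lipschitz in $t$. Consider a time at which it is differentiable, and freeze an anchor $\ba$ that is minimizing at that time. The function $W_\ba-W$ is nonnegative and vanishes there, so $\dot W=\dot W_\ba$ there. By (\ref{Wa}), (\ref{taylor}) and (\ref{lower}), there is a small $w_0>0$ such that
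\begin{equation}\label{decay}
\dot W=-\nu(\|\bp\|^2+2U)+O(W^{3/2})\le-\mu W
\end{equation}
at almost every time at which $W\le w_0$.

If $\varepsilon$ is small, then $W(0)<w_0$ by (\ref{upper}). By (\ref{decay}) the solution stays in $\{W\le W(0)\}$, where the vector field is smooth and bounded. It thus exists for all $t\geq0$, and $W(t)\le e^{-\mu t}W(0)$. Now (\ref{lower}) and (\ref{upper}) give the claim with $\lambda=\mu/2$. Finally, $\dot\bq=\bp$ decays exponentially, so $\bq(t)$ converges exponentially, and its limit lies in the closed set $S$. $\quad\square$

\section{Change of Shape}\label{sec:change}

We next let the target move. This adds one term to (\ref{decay}), so no separate theorem on slowly varying systems is needed.

\subsection{Time-varying control law}

Fix $\E$, and let $(\bq^e(s),\Omega(s))$, $0\le s\le1$, be a $C^1$ path of designs, each with three directions. Let $U(\bq,s)$ be the corresponding energy (\ref{U}). For a transfer time $\tau>0$, the dynamics are
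\begin{equation}\label{eomt}
\dot\bq=\bp,\qquad\dot\bp=-\nu\bp-\nabla U(\bq,s(t)),\qquad s(t)=\min\{t/\tau,1\}.
\end{equation}
Now $\delta(t)$ denotes the distance from the state to $[\bq^e(s(t))]\times\{\mathbf{0}\}$.

This setting includes the straight-line reconfiguration of \cite[Section 4]{NL} with the smooth law, under the conditions that the smoothness argument there presupposes. These are that the planned nodes remain distinct and not all collinear, and that the basis used to build $\Omega(s)$ varies smoothly.

\subsection{Tracking error and convergence}

\begin{thm}\label{track}
For such a path and any $\nu>0$, there are $\varepsilon,\tau_0,C,\lambda>0$ with the following property. If $\tau\ge\tau_0$ and $\delta(0)<\varepsilon$, then the solution of (\ref{eomt}) exists for all $t\ge0$ and
\[
\delta(t)\le C\Big(e^{-\lambda t}\delta(0)+\frac1\tau\,e^{-\lambda\max\{t-\tau,0\}}\Big).
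\]
\end{thm}
\textbf{Proof:} The constants in Section~\ref{sec:stab} can be chosen independently of $s$. They require upper bounds for $\|\bq^e\|$, $k_{ij}$, $l_{ij}$ and the norm of the map $\bq\mapsto A$ of Appendix~\ref{appB}. They also require positive lower bounds for $r^e_{ij}$ and $k_{ij}-\omega_{ij}$ on edges, for the least positive eigenvalue of $\Omega$, and for the least singular value of the map $L$ of Appendix~\ref{appB}. All of these quantities are continuous on $[0,1]$, since $\Omega$ has constant rank.

Define $W$ from the current design. It is still locally Lipschitz in $t$, because the distances from any point to $[\bq^e(s)]$ and to $[\bq^e(s')]$ differ by at most $\|\bq^e(s)-\bq^e(s')\|$. At a time $t\neq\tau$ of differentiability, write a minimizing anchor as $\ba=g\,\bq^e(s)$, and freeze the rigid motion $g$ while $s$ varies. As before, $\dot W=\dot W_\ba$, but (\ref{Wa}) gains the term
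\[
\dot s\,\big[\,2\,\partial_sU(\bq,s)-\nu\big(\bp+\nu(\bq-\ba)\big)\cdot\partial_s\ba\,\big].
\]
Differentiating $U(g\,\bq^e(s),s)=0$ and using $\nabla U(\ba,s)=0$ gives $\partial_sU(\ba,s)=0$. Hence $\partial_sU(\bq,s)=O(\|\bq-\ba\|)$. Also, $\|\partial_s\ba\|=\|\partial_s\bq^e\|$ is bounded. By (\ref{lower}), the bracket is $O(\sqrt W)$, with a constant that depends on the path but not on $\tau$. Thus, while $W\le w_0$,
\[
\dot W\le-\mu W+O(\dot s\sqrt W)\le-\tfrac\mu2W+K\dot s^2
\]
almost everywhere, for some constant $K$. Integration gives
\[
W(t)\le e^{-\mu t/2}W(0)+\frac{2K}{\mu\tau^2}\,e^{-\mu\max\{t-\tau,0\}/2}.
\]
For small $\varepsilon$ and large $\tau_0$, the right side stays below $w_0/2$, so the solution and the estimate persist for all time. Taking square roots and using (\ref{lower}) and (\ref{upper}) proves the theorem with $\lambda=\mu/4$. $\quad\square$

\section{Final Remarks}\label{sec:final}

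The linear statements of \cite{NL} can be recovered afterwards. With three directions, Lemma~\ref{growth} and the vanishing of $U$ on $S$ show that the Hessian at $\bq^e$ is positive semi-definite, with kernel the tangent space of $S$. Each Hessian eigenvalue $\kappa$ contributes the two roots of $\zeta^2+\nu\zeta+\kappa=0$ to the spectrum of the Jacobian. So three eigenvalues are zero and the others have negative real part, for every $\nu>0$.

The plane plays a small role. In $\mathbb{R}^n$, assume that the target affinely spans the space and that $\ker\Omega$ is spanned by $\mathbf{1}$ and its $n$ coordinate vectors. If the three-direction condition is replaced by injectivity of the map $L$ below, both lemmas and Theorems~\ref{stable} and~\ref{track} hold with the same proofs.

Although (\ref{identity}) is global, the stability results are local. The mirror image of the target also has zero energy, so $S$ cannot attract every solution.

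\begin{thebibliography}{99}

\bibitem{NL} B.~Nabet and N.~E. Leonard. Tensegrity models and shape control of vehicle formations. arXiv:0902.3710, 2009.

\bibitem{LR} D.~A. Lawrence and W.~J. Rugh. On a stability theorem for nonlinear systems with slowly varying inputs. \emph{IEEE Trans. Automat. Control}, 35:860--864, 1990.

\bibitem{CW} R.~Connelly and W.~Whiteley. Second-order rigidity and prestress stability for tensegrity frameworks. \emph{SIAM J. Discrete Math.}, 9:453--491, 1996.

\bibitem{SADA} Z.~Sun, B.~D.~O. Anderson, M.~Deghat and H.-S. Ahn. Rigid formation control of double-integrator systems. \emph{Internat. J. Control}, 90:1403--1419, 2017.

\bibitem{KW} S.~Kassing and S.~Weissmann. Polyak's heavy ball method achieves accelerated local rate of convergence under Polyak--{\L}ojasiewicz inequality. arXiv:2410.16849, 2024.

\bibitem{SS} R.~Suttner and Z.~Sun. Exponential and practical exponential stability of second-order formation control systems. arXiv:1909.04996, 2019.

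\bibitem{ADLR} J.-F. Aujol, C.~Dossal, H.~Labarri\`ere and A.~Rondepierre. Heavy ball momentum for non-strongly convex optimization. arXiv:2403.06930, 2024.

\bibitem{GW} K.~Gupta and S.~Wojtowytsch. Nesterov acceleration in benignly non-convex landscapes. arXiv:2410.08395, 2024.

\bibitem{C} R.~Connelly. Rigidity and energy. \emph{Invent. Math.}, 66:11--33, 1982.

\bibitem{CGT} R.~Connelly, S.~J. Gortler and L.~Theran. Affine rigidity and conics at infinity. arXiv:1605.07911, 2016.

\bibitem{A} F.~Alvarez. On the minimizing property of a second order dissipative system in Hilbert spaces. \emph{SIAM J. Control Optim.}, 38:1102--1119, 2000.

\bibitem{SBC} W.~Su, S.~Boyd and E.~J. Cand\`es. A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. \emph{J. Mach. Learn. Res.}, 17(153):1--43, 2016.

\end{thebibliography}

\appendix

\section{Appendix: Proof of Lemma~\ref{sos}}\label{appA}

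Drop the subscripts on one edge. Since $k(r^e-l)=\omega r^e$ by (\ref{two}),
\begin{align*}
k\big[(r-l)^2-(r^e-l)^2\big]&=k(r-r^e)^2+2\omega r^e(r-r^e)\\
&=(k-\omega)(r-r^e)^2+\omega\big(r^2-(r^e)^2\big).
\end{align*}
Now sum over $\E$. Because $\Omega\mathbf{1}=0$, we have $\sum\omega_{ij}r_{ij}^2=\bx^T\Omega\bx+\by^T\Omega\by$, and this quantity vanishes at $\bq^e$. This proves (\ref{identity}). Its terms are nonnegative, since $\Omega$ is positive semi-definite and $k_{ij}>\omega_{ij}$. $\quad\square$

\section{Appendix: Proof of Lemma~\ref{growth}}\label{appB}

After a rigid motion, we may assume that $\bq$ is close to $\bq^e$. Projecting $\bx$ and $\by$ orthogonally onto $\ker\Omega$ gives
\[
\vec q_i=A\vec q^{\,e}_i+\vec b+\vec v_i ,
\]
where both coordinate vectors of $\bv=(\vec v_i)_i$ are orthogonal to $\ker\Omega$. The $2\times2$ matrix $A$ depends linearly on $\bq$ and equals $I$ at $\bq^e$. It is therefore close to $I$, and has a polar decomposition $A=RP$ with $R$ a rotation and $P$ symmetric positive definite.

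Since $\Omega$ is positive definite on $(\ker\Omega)^\perp$, identity (\ref{identity}) gives $\|\bv\|=O(\sqrt U)$. It also gives $r_{ij}-r^e_{ij}=O(\sqrt U)$ on each edge. For the edge vector $\vec e=\vec q^{\,e}_i-\vec q^{\,e}_j$, the length $\|A\vec e\,\|$ differs from $r_{ij}$ by at most $\|\vec v_i-\vec v_j\|$. Hence $\|A\vec e\,\|-\|\vec e\,\|=O(\sqrt U)$, and so
\[
\vec e^{\;T}(P^2-I)\,\vec e=\|A\vec e\,\|^2-\|\vec e\,\|^2=O(\sqrt U).
\]
A quadratic form on the plane that vanishes in three directions is zero. The linear map $L:B\mapsto(\vec e^{\;T}B\,\vec e\,)_{ij\in\E}$ is thus injective on symmetric matrices, and it follows that $P^2-I=O(\sqrt U)$. Each eigenvalue $\sigma>0$ of $P$ satisfies $|\sigma-1|\le|\sigma^2-1|$, so $\|A-R\|=\|P-I\|=O(\sqrt U)$. Consequently $\bq$ lies within $O(\sqrt U)$ of the placement $(R\vec q^{\,e}_i+\vec b\,)_i\in S$. $\quad\square$

\end{document}
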